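# Coordinate friendly losses, sweep costs and fast transforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when coordinate updates for a sum of losses $\sum_\ell\lambda_\ell\phi(a_\ell^\top x+b_\ell)$ can exploit structure in the data matrix. We study the number of operations in one exact sweep through the coordinates. For every non-polynomial analytic loss, every matrix and every update order, we determine this number up to one logarithmic factor.

The answer depends on whether $\phi$ is an exponential polynomial. If it is not, as in logistic regression, only sparsity helps: in random order, the usual scheme that maintains $Ax$ is optimal up to a constant for every matrix. If it is, as in Poisson regression and boosting, the cost is governed by the numbers of distinct rows in blocks of consecutive columns, and a recursive algorithm attains it.

For the $m\times m$ Walsh–Hadamard matrix, the best sweep therefore costs either $O(m\log m)$ or $\Theta(m^2)$. We also construct fast transforms on which every order costs $m^{2-1/\deg\phi}$ up to logarithmic factors.

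## 1. Introduction

This paper studies the cost of applying *coordinate updates* to

$$
f(x)=\sum_{\ell=1}^p\lambda_\ell\,\phi\big((Ax+b)_\ell\big),\qquad x\in\mathbb R^m, \tag{1}
$$

where $A\in\mathbb R^{p\times m}$ is a data matrix, $b$ holds offsets, $\lambda$ holds weights, and $\phi$ is a scalar loss. Weighted least squares and boosting have this form. So do logistic and Poisson regression, up to a linear term whose gradient is computed once.

Peng, Wu, Xu, Yan and Yin [14] call an operator *coordinate friendly* (CF) if, with suitable quantities kept in memory, one coordinate update costs $O(1/m)$ of a full update. Their prototype of a composite CF operator is $\nabla f$ [14, Example 10]. By maintaining $Ax+b$, they update a coordinate in $O(p)$ operations, against $O(pm)$ for the gradient. The loss plays no role in this comparison.

When $A$ is a fast transform or is otherwise structured, the gradient costs far less than $pm$, again whatever the loss. Maintaining $Ax+b$ gains nothing from such structure, except from zero entries. This raises the following question.

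> *For which losses can a better choice of maintained quantities, or of the update order, exploit the structure of $A$?*

We show that analytic losses fall into three classes with different answers. In particular, the exponential and logistic losses, which are usually handled by the same algorithms, can differ in cost by a factor of order $m/\log m$.

The rest of the paper proceeds as follows. §2 defines the cost of a sweep and the three classes. §3 treats arbitrary matrices, and §4 applies the results to binary features and fast transforms. The general lower bounds are proved in the appendices.

Unless stated otherwise, $\phi$ is real analytic on $\mathbb R$ and not affine, $m\ge2$, and $A$ has no zero row or column. Logarithms in cost bounds are binary.

### 1.1. Related Frameworks

**Coordinate-update literature.** Maintaining $Ax$ is the standard way to implement coordinate descent [11, 12, 14]. Comparisons of index rules, such as [17], take the cost of an epoch as given and study the number of epochs. We study the cost of the epoch.

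**Dynamic-algorithm literature.** Reif and Tate [15] maintain a convolution of length $m$ in about $\sqrt m$ operations per change. Proposition 2 below adapts their periodic rebuilding. The closest lower bounds are those of Frandsen, Hansen and Miltersen [8], who prove $\Omega(\sqrt m)$ for dynamic convolution and $\Omega(m)$ for the dynamic matrix–vector product and discriminant. These concern the worst request in an adversarial sequence. In our setting the matrix is fixed, and the order is known in advance and may even be chosen by the algorithm. For convolution in streaming order, logarithmic time lower bounds appear in [6] and memory lower bounds in [4].

Our basic tool is to count transmitted real numbers by the rank of a Jacobian, an idea due to Abelson [1]. Adding such counts over several time scales follows the spirit of [2, 13].

**Aggregation literature.** Merging equal row segments underlies the mailman algorithm for matrix–vector products [9], and small VC dimension is known to speed up such products [3]. Working on marginal tables is a known acceleration of iterative proportional scaling [18]. Our recursion has the same schedule as successive cancellation decoding [5]. Exponential polynomials also arise in the classical description of location families with finite-dimensional sufficient statistics [7]. A maintained quantity plays the role of such a statistic here.

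**A simple example.** Let every entry of $A$ equal one. Then $f(x)=\sum_\ell\lambda_\ell\phi(s+b_\ell)$ with $s=\sum_kx_k$, and the gradient costs $O(p+m)$. For $\phi(t)=e^t$, storing $s$ and $\sum_\ell\lambda_\ell e^{b_\ell}$ gives a sweep of the same cost. For $\phi(t)=\ln(1+e^t)$, Theorem 1 shows that a sweep costs $\Omega(pm)$, whatever is stored.

### 1.2. Contributions of This Paper

Theorems 1 and 2 determine the sweep cost within a factor $O(\log m)$ for all non-polynomial losses, matrices and orders. The first proves that the scheme of [14] cannot be substantially improved for losses such as the logistic loss. The second gives a nearly optimal algorithm for exponential losses, which can be much faster. To our knowledge, neither characterization was known.

Table 1 lists the consequences for three families of fast transforms. In every row, a full gradient costs $\tilde O(m)$.

| Matrix and order | Polynomial of degree $q$ | Other exponential polynomial | Any other loss |
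|---|---|---|---|
| Hadamard, natural order | $O(m\log m)$ | $O(m\log m)$ | $\Theta(m^2)$ |
| Hadamard, random order | $\tilde\Theta(m^{2-1/q})$ | $\Theta(m^2/\log m)$ | $\Theta(m^2)$ |
| Cosine, best order | $O(m\log m)$ | $\Theta(m^2)$ | $\Theta(m^2)$ |
| Scrambled Hadamard, every order | $\tilde\Theta(m^{2-1/q})$ | $\tilde\Theta(m^2)$ | $\tilde\Theta(m^2)$ |

*Table 1: Cost of one sweep (Theorems 3–5). A tilde hides powers of $\log m$. Constants may depend on $\phi$.*

This paper does not address convergence rates. Its lower bounds are unconditional, but they concern exact evaluation with increments supplied at run time; see Remarks 1 and 2.

## 2. Sweeps and Losses

### 2.1. Notation

Let $[m]=\{1,\dots,m\}$, and let $\operatorname{nnz}(A)$ count the nonzero entries of $A$. For a permutation $\sigma$, the matrix $A_\sigma$ has the columns of $A$ in the order $\sigma$. A *random order* is a uniformly random permutation.

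A *window* is a nonempty interval $W\subseteq[m]$, and $A_{\ell,W}$ is the restriction of row $\ell$ to $W$. For $0\le t\le\lceil\log m\rceil$, the nonempty sets $[m]\cap(j2^t,(j+1)2^t]$ are the *dyadic windows of level $t$*. Distinct dyadic windows form a binary tree. Each one that is not a singleton splits into a left child $W'$ and a right child $W''$.

### 2.2. The Cost of a Sweep

**Definition 1 (sweep).** A *sweep program* for $(\phi,A)$ first reads $x^0,b,\lambda$. Then, for $k=1,\dots,m$, it outputs $y_k=\nabla_kf(x^{k-1})$ and only afterwards reads an increment $\delta_k$, which defines $x^k=x^{k-1}+\delta_ke_k$. Thus

$$
y_k=\sum_{\ell}\lambda_\ell A_{\ell k}\,\phi'\Big((Ax^0+b)_\ell+\sum_{j<k}A_{\ell j}\delta_j\Big). \tag{2}
$$

**Definition 2 (cost).** A program is a finite decision tree, which may depend arbitrarily on $\phi$ and $A$. A *value* is an input already read or an earlier result. One *operation* does one of the following:

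- it applies any $C^1$ function with an open domain to at most two values;
- it branches on the sign of a value;
- it outputs a value.

We write $C(\phi,A)$ for the least worst-case number of operations of a sweep program. A sweep in the order $\sigma$ costs $C(\phi,A_\sigma)$.

All earlier values remain available, so the model allows any maintained quantities. It also allows arbitrary real constants and special functions at unit cost. Our algorithms use only arithmetic, $\phi'$, $\exp$, $\sin$ and $\cos$, with index tables prepared once from $A$.

**Remark 1.** The increments are inputs because the step size, or the proximal map applied to the coordinate, is supplied at run time. The scheme in [14, Example 10] works for arbitrary increments. Our lower bounds persist when the inputs are confined to any nonempty open set. They do not apply to a program that fuses a whole epoch with one fixed rule for the increments.

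If $\nabla f$ is CF through a scheme that accepts arbitrary increments, then after initialization a sweep in any order costs $O(1)$ full gradients. The lower bounds in Table 1 count only operations performed after $\delta_1$ is read. They therefore rule out such a scheme even when initialization is free.

### 2.3. Three Classes of Losses

An *exponential polynomial* is a finite sum $\sum_\nu p_\nu(t)e^{\nu t}$ with complex numbers $\nu$ and polynomials $p_\nu$. These are exactly the solutions of nontrivial homogeneous linear differential equations with constant coefficients.

**Definition 3 (classes of losses).** We partition the losses as follows.

- *Polynomial losses:* $\phi\in\mathcal L_1$ if it is a polynomial of degree $q\ge2$.
- *Exponential losses:* $\phi\in\mathcal L_2$ if it is an exponential polynomial but not a polynomial.
- *General losses:* $\phi\in\mathcal L_3$ otherwise.

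Outside $\mathcal L_1$ we put $\deg\phi=\infty$.

**Example 1.** The functions $e^t$, $\cosh t$ and $1-\cos t$ belong to $\mathcal L_2$. The logistic loss $\ln(1+e^t)$, the pseudo-Huber loss $\sqrt{1+t^2}$ and the Cauchy loss $\ln(1+t^2)$ belong to $\mathcal L_3$, since they do not extend to entire functions.

## 3. Sweep Costs for Arbitrary Matrices

### 3.1. General Losses

Maintaining $Ax+b$ gives $C(\phi,A_\sigma)=O(\operatorname{nnz}(A))$ for every loss and order. In the class $\mathcal L_3$ this is essentially the best possible.

**Theorem 1.** *Let $\phi\in\mathcal L_3$.*

(a) *For every order, $C(\phi,A_\sigma)\ge \operatorname{nnz}(A)/(4\lceil\log m\rceil)$.*

(b) *For a random order, $\mathbb E\,C(\phi,A_\sigma)\ge\operatorname{nnz}(A)/66$.*

(c) *If $A$ has no zero entry, then $C(\phi,A_\sigma)\ge\frac p2\lfloor\frac m2\rfloor$ for every order.*

The proof is in Appendix B.

### 3.2. Exponential Losses

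In the example of §1.1, all rows were merged into one. More generally, rows can be merged for the duration of any window on which they agree. They need not agree in their last nonzero entry, because within the window that entry enters (2) only as a multiplier.

**Definition 4 (type).** Suppose $A_{\ell,W}\ne0$, and let $k$ be its last nonzero position. Write $A_{\ell,W}=\alpha+A_{\ell k}e_k$. The pair $(k,\alpha)$ is the *type* of row $\ell$ in $W$. Let $r(W)$ be the number of distinct types in $W$, and let $r^*(W)$ be the number with $\alpha\ne0$. Put

$$
R(A)=p+\sum_{W\text{ dyadic}}r(W).
$$

Note that $r(W)$ is at most the number of distinct nonzero vectors $A_{\ell,W}$, and that $r(W)\le r^*(W)+|W|$.

**Theorem 2.** (a) *If $\phi\in\mathcal L_1\cup\mathcal L_2$, then $C(\phi,A)=O_\phi(R(A))$.*

(b) *If $\phi\in\mathcal L_2$, then $C(\phi,A)\ge\frac14\sum_Wr^*(W)$ for every family of disjoint windows. Moreover,*

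$$
C(\phi,A)\ge\frac{R(A)}{5\lceil\log m\rceil+7}.
$$

Other orders are covered by applying the theorem to $A_\sigma$. Part (b) is proved in Appendix C. We now give the algorithm for part (a).

The function $\phi'$ lies in a finite-dimensional, translation-invariant space spanned by functions $t^je^{\beta t}\cos\omega t$ and $t^je^{\beta t}\sin\omega t$. We store members of this space by their coefficients. Adding, scaling, translating and evaluating them each take $O_\phi(1)$ operations.

Let $u=Ax+b$ at the start of a dyadic window $W$. For each type $\tau=(k,\alpha)$ of $W$, the maintained quantities are the two functions

$$
P_\tau=\sum_{\ell\text{ of type }\tau}\lambda_\ell\,\phi'(u_\ell+\cdot),\qquad
Q_\tau=\sum_{\ell\text{ of type }\tau}\lambda_\ell A_{\ell k}\,\phi'(u_\ell+\cdot). \tag{3}
$$

**Algorithm 1: Sweep$(W)$.** The input is the list of pairs (3). The procedure performs the steps in $W$ and returns $v_\tau=\langle\alpha,\delta_W\rangle$ for every type $\tau=(k,\alpha)$.

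1. If $W=\{k\}$, there is one type $\tau$. Output $Q_\tau(0)$, read $\delta_k$, and return $v_\tau=0$.
2. Otherwise, set all pairs of the children $W',W''$ to zero. For each type $\tau=(k,\alpha)$ of $W$:
   - If $k\in W'$, add $(P_\tau,Q_\tau)$ to the pair of $\tau'=(k,\alpha|_{W'})$.
   - If $k\in W''$ and $\alpha|_{W'}\ne0$, write $\alpha|_{W'}=\alpha'+ce_{k'}$, where $c$ is its last nonzero entry and $k'$ is the position of that entry. Add $(P_\tau,cP_\tau)$ to the pair of $\tau'=(k',\alpha')$.
3. Call Sweep$(W')$.
4. For each $\tau$ with $k\in W''$, put $s_\tau=v_{\tau'}+c\delta_{k'}$, or $s_\tau=0$ if $\alpha|_{W'}=0$. Add $\big(P_\tau(s_\tau+\cdot),Q_\tau(s_\tau+\cdot)\big)$ to the pair of $\tau''=(k,\alpha|_{W''})$.
5. Call Sweep$(W'')$.
6. Return $v_\tau=v_{\tau'}$ if $k\in W'$, and $v_\tau=s_\tau+v_{\tau''}$ if $k\in W''$.

*Proof of Theorem 2(a).* We show correctness by induction on $|W|$. At a singleton, $Q_\tau(0)=y_k$ by (2).

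In a larger window, the rows of type $\tau$ either all vanish on $W'$ or all have type $\tau'$ there. Their last nonzero entries in $W'$ are $A_{\ell k}$ in the first case of Step 2, and equal $c$ in the second. Hence Step 2 produces (3) for $W'$.

The rows that are nonzero on $W''$ are those whose type has $k\in W''$. During $W'$, their arguments $u_\ell$ increase by $\langle\alpha|_{W'},\delta_{W'}\rangle=s_\tau$. Hence Step 4 produces (3) for $W''$, and Step 6 returns the correct inner products.

Apart from its recursive calls, Sweep$(W)$ takes $O_\phi(r(W))$ operations. To initialize, run only the recursion for $v_\tau$, with $x^0$ in place of $\delta$. This yields $(Ax^0)_\ell=v_\tau+A_{\ell k}x^0_k$ for all rows in $O(R(A))$ operations. Forming (3) for $W=[m]$ takes another $O_\phi(p)$. ∎

### 3.3. Polynomial Losses

For a polynomial loss, algebraic relations among distinct rows can also be exploited. We do not characterize the cost for all matrices, but the following bound is sharp enough for §4.

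Let $\rho_q(W)$ be the dimension of the span of the vectors $\big(\prod_{j\in S}A_{\ell j}\big)_{\ell\in[p]}$, where $S$ ranges over the $q$-element subsets of $W$.

**Proposition 1.** *If $\phi\in\mathcal L_1$ has degree $q$, then $C(\phi,A)\ge\frac12\sum_W\rho_q(W)$ for every family of disjoint windows.*

The proof, in Appendix C, uses the fact that the weights are inputs. The lower bounds of Theorems 1 and 2 hold even when the weights are fixed nonzero constants.

## 4. Applications

### 4.1. Binary Features

**Corollary 1.** *Let $\phi$ be an exponential polynomial, and let $p\ge2$. The following bounds hold in every order.*

(a) *If $A$ has entries in $\{0,\pm1\}$, a sweep costs $O_\phi(p+pm/\log p)$.*

(b) *If $A$ has entries in $\{0,1\}$ and its rows, viewed as subsets of $[m]$, have VC dimension at most $d$, where $d\ge2$, a sweep costs $O_{\phi,d}(p+mp^{1-1/d})$.*

*Proof.* With $h=2^t$, there are $O(m/h)$ windows of level $t$. In (a), each has $r(W)\le\min(p,3^h)$. In (b), each has $r(W)\le\min(p,(h+1)^d)$, because a family of VC dimension at most $d$ has at most $(h+1)^d$ traces on $h$ points [16]. Sum over the levels and apply Theorem 2(a). ∎

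**Example 2 (threshold features).** Let $A_{\ell k}=1$ for $k\le\ell\le m$, and $A_{\ell k}=0$ otherwise. The rows are nested, so $r(W)\le|W|$ in every order. A sweep in random order thus costs $O(m\log m)$ for the exponential loss and $\Theta(m^2)$ for the logistic loss. Multiplying rows by labels $\pm1$ at most doubles $r(W)$ and changes neither conclusion.

### 4.2. The Walsh–Hadamard Transform

For the rest of §4, let $m=2^n$, with $n$ sufficiently large in terms of $\phi$. The matrix $H$ has entries $(-1)^{\ell\cdot g}$ for $\ell,g\in\mathbb F_2^n$. Its *natural order* is the lexicographic one.

For any labels $g_1,\dots,g_m\in\mathbb F_2^n$, let $H[g]$ be the matrix whose $k$th column is column $g_k$ of $H$. Products with $H[g]$ and its transpose cost $O(m\log m)$. Multiplying columns entrywise adds their labels, and columns with distinct labels are orthogonal. Hence, for $H[g]$,

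$$
\rho_q(W)=\#\Big\{\sum_{j\in S}g_j:\ S\subseteq W,\ |S|=q\Big\}. \tag{4}
$$

**Proposition 2.** *If $\phi\in\mathcal L_1$ has degree $q$, then $C(\phi,H[g])=O_\phi\big(m(m\log m)^{1-1/q}\big)$ for all labels $g$.*

*Proof.* Cut $[m]$ into consecutive windows of length $h$, the last possibly shorter. At the start of each window $W$, compute $u=H[g]x+b$ and the vectors

$$
c_s=\frac1{s!}H\big(\lambda_\ell\phi^{(s+1)}(u_\ell)\big)_\ell,\qquad 0\le s<q.
$$

This takes $O_\phi(m\log m)$ operations. For $k\in W$, Taylor's formula gives

$$
y_k=\sum_{s=0}^{q-1}\ \sum_{\substack{j_1,\dots,j_s\in W\\ j_1,\dots,j_s<k}}c_s(g_k+g_{j_1}+\dots+g_{j_s})\,\delta_{j_1}\cdots\delta_{j_s},
$$

which takes $O_\phi(h^{q-1})$ operations. Choose $h=\lceil(m\log m)^{1/q}\rceil$. ∎

**Theorem 3.** (a) *If $\phi$ is an exponential polynomial, a sweep for $H$ in the natural order costs $O_\phi(m\log m)$. Otherwise every order costs $\Theta(m^2)$.*

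(b) *The expected cost in random order is $\Theta_\phi(m^2/\log m)$ for $\phi\in\mathcal L_2$. For $\phi\in\mathcal L_1$ of degree $q$, it is $\Omega_q(m^{2-1/q})$ and $O_\phi\big(m^{2-1/q}(\log m)^{1-1/q}\big)$.*

*Proof.* (a) On a dyadic window of length $h$, each row of $H$ equals, up to sign, a row of the $h\times h$ Walsh–Hadamard matrix. Thus $r(W)\le2h$ and $R(H)=O(m\log m)$. Apply Theorems 2(a) and 1(c).

(b) The upper bounds are Corollary 1(a) and Proposition 2. For the lower bounds, take $\lfloor m/h\rfloor$ disjoint windows of length $h$.

For $\phi\in\mathcal L_2$, let $h=n-2$. The labels in a window are linearly dependent with probability at most $\sum_{j=0}^{h-1}2^j/(m-j)\le\frac12$. When they are independent, all sign patterns occur among the rows, so $r^*(W)=2^{h-1}=m/8$. Theorem 2(b) gives the bound.

For $\phi\in\mathcal L_1$, let

$$
h=\lfloor m^{1/q}\rfloor,\qquad M=\binom hq. \tag{5}
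$$

Then $M\le m/2$ and $M=\Omega_q(m)$. Two distinct $q$-subsets have equal label sums with probability at most $1/(m-2q+1)\le2/m$. To see this, condition on all their labels except one in the symmetric difference. The number of distinct sums is at least $M$ minus the number of colliding pairs. By (4),

$$
\mathbb E\rho_q(W)\ge M-M^2/m\ge M/2.
$$

Proposition 1 completes the proof. ∎

### 4.3. The Cosine Transform

Let $K_{\ell j}=\cos\big(\pi\ell(2j+1)/(2m)\big)$ for $0\le\ell,j<m$. Products with $K$ and $K^\top$ also cost $O(m\log m)$. However, fewer losses admit a fast sweep.

**Theorem 4.** *If $\phi$ is a polynomial, a sweep for $K$ in bit-reversed order costs $O_\phi(m\log m)$. Otherwise every order costs $\Theta(m^2)$.*

*Proof.* Since $2j+1$ is invertible modulo $4m$, each column of $K$ has $m$ distinct nonzero entries. In any order, a window of length two therefore has $r^*(W)=m$. Theorems 2(b) and 1(c) give the second assertion.

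Now let $\phi$ have degree $q$. The bit-reversed order visits a class $\{j_0+tm/h:0\le t<h\}$ by recursively visiting first the even $t$ and then the odd $t$. For $\delta$ supported on this class, put

$$
z_\nu=\sum_{t=0}^{h-1}e^{\pi\mathrm i\nu t/h}\,\delta_{j_0+tm/h},\qquad 0\le\nu<2h.
$$

On entering the class at the point $x$, we hold polynomials $P_\nu$ of degree at most $q$ in $(\operatorname{Re}z,\operatorname{Im}z)$ such that $f(x+\delta)=\sum_\nu P_\nu(z_\nu)$. On leaving it, we return the numbers $z_\nu$.

For $h=m$, compute $u=Kx^0+b$. Take $P_\nu(z)=\lambda_\nu\phi\big(u_\nu+\operatorname{Re}(e^{\pi\mathrm i\nu/(2m)}z)\big)$ for $\nu<m$, and $P_\nu=0$ otherwise.

For $h\ge2$, the variables $z',z''$ of the two subclasses satisfy

$$
z_\nu=z'_{\nu\bmod h}+e^{\pi\mathrm i\nu/h}z''_{\nu\bmod h}.
$$

The first subclass receives $P_\mu+P_{\mu+h}$ for $0\le\mu<h$. Once it returns $z'$, the second receives

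$$
z\mapsto P_\mu\big(z'_\mu+e^{\pi\mathrm i\mu/h}z\big)+P_{\mu+h}\big(z'_\mu-e^{\pi\mathrm i\mu/h}z\big).
$$

For $h=1$, output the derivative of $P_0+P_1$ at zero in the real direction. A class of size $h$ takes $O_\phi(h)$ operations besides its recursive calls, which proves the bound. ∎

### 4.4. Fast Transforms Without a Good Order

For $H$ and $K$, a well-chosen order makes every polynomial loss cheap. This is not true of all fast transforms, even for weighted least squares.

**Theorem 5.** *There are matrices $A_n\in\{\pm1\}^{n^2m\times m}$, $m=2^n$, with the following properties. Products with $A_n$ and $A_n^\top$ cost $O(m\log^3m)$. For every loss $\phi$,*

$$
C\big(\phi,(A_n)_\sigma\big)=\tilde\Theta_\phi\big(m^{2-1/\deg\phi}\big)
$$

*uniformly over all orders $\sigma$.*

*Proof.* Form $A_n$ by stacking $n^2$ blocks $H[g]$, with all labels independent and uniform in $\mathbb F_2^n$. The cost of products is immediate. The upper bound for sweeps follows by applying Proposition 2 to each block if $\phi\in\mathcal L_1$, and by maintaining $A_nx+b$ otherwise. Theorem 1(c) gives the lower bound for $\mathcal L_3$.

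*Exponential losses.* A fixed set of $2n$ labels fails to span $\mathbb F_2^n$ with probability at most $2^n\cdot2^{-2n}$. Hence the probability that some set of $2n$ columns fails to span in every block is at most $2^{2n^2-n^3}$. Outside this event, every window of length $2n+1$, in every order, has $r^*(W)\ge m$. Theorem 2(b) then gives $\Omega(m^2/\log m)$.

*Polynomial losses.* Fix $q\ge2$ and take $h,M$ from (5). For a fixed set of $h$ columns and one block, let $X$ be the number of distinct label sums of $q$-subsets. As in Theorem 3, $\mathbb EX\ge M/2$. Changing one label changes $X$ by at most $\binom{h-1}{q-1}=qM/h$.

We use the bounded differences inequality [10]. If a function of $h$ independent variables changes by at most $c$ when one variable changes, it falls at least $t$ below its mean with probability at most $\exp(-2t^2/(hc^2))$. Thus

$$
\Pr(X<M/4)\le e^{-h/(8q^2)}.
$$

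The probability that some set of $h$ columns has $X<M/4$ in every block is at most $m^he^{-n^2h/(8q^2)}$, which is below $2^{-n}$ for large $n$. Outside this event, every window of length $h$, in every order, has $\rho_q(W)\ge M/4$. Proposition 1 then gives $\Omega_q(m^{2-1/q})$.

Each of these countably many sequences of failure probabilities is summable in $n$. By the Borel–Cantelli lemma, almost every sequence $(A_n)$ satisfies each of the bounds for all large $n$. ∎

**Remark 2 (inexact sweeps).** Suppose a polynomial of degree $D$ approximates $\phi'$ within $\varepsilon$ at all arguments that occur. For $H$ and $K$, the algorithms behind Theorems 3(a) and 4 then compute every $y_k$ within $\varepsilon\|\lambda\|_1$, at a total cost of $D^{O(1)}m\log m$. Exactness is therefore essential to the quadratic bounds for their best orders. For the matrices of Theorem 5 this substitution does not give a near-linear sweep, because the polynomial surrogate is itself expensive. We prove no lower bound for general approximate programs.

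## 5. Conclusions

We have shown that the loss decides which structure of the data matrix a coordinate method can use. General analytic losses benefit only from zeros. Exponential losses also benefit from repeated row segments. In both cases nothing else saves more than a logarithmic factor. Polynomial losses can use further algebraic structure, yet on some fast transforms they cost about $m^{2-1/q}$ in every order.

It remains open whether the logarithmic gaps in Theorems 1(a) and 2 can be removed. Piecewise polynomial losses, such as the squared hinge loss, also need new ideas, since our lower bounds are local and cannot detect breakpoints.

## Appendix A. What a Window Must Read

Fix an optimal sweep program, and write $C$ for its cost.

There is a nonempty open box $U$ of inputs $(x^0,b,\lambda,\delta)$ on which no weight vanishes, the program follows a single path, and all its values are $C^1$. To find it, start with any open box on which no weight vanishes and follow the program. At a branch, keep the box if the tested value vanishes identically on it. Otherwise, pass to a smaller box on which that value has a constant nonzero sign.

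On $U$ the outputs depend on every $b_\ell$, since no row of $A$ is zero and $\phi''$ vanishes on no interval. So every $b_\ell$ is an operand of some operation. There are also $m$ outputs. Hence

$$
C\ge p/2,\qquad C\ge m. \tag{6}
$$

*Phase $k$* consists of the operations on this path after $\delta_k$ is read and before the next increment, if any, is read. Let $N_k$ be their number, so that $\sum_kN_k\le C$. For $k<m$, the output $y_{k+1}$ belongs to phase $k$.

Fix $z\in U$, and let $\theta$ stand for either $b$ or $\lambda$. Let $V_k\subseteq\mathbb R^p$ be the span of the $\theta$-gradients, at $z$, of all operands used in phase $k$. Then $\dim V_k\le2N_k$. Put $V(W)=\sum_{k\in W}V_k$.

For a window $W$ with first element $s$, freeze all inputs except $\delta_W$ at their values in $z$. Formula (2) then defines analytic maps on $\mathbb R^W$,

$$
F^W_\ell(\delta_W)=\Big(\frac{\partial y_k}{\partial\theta_\ell}\Big)_{k\in W,\ k>s}.
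$$

With $u=Ax^{s-1}+b$, component $k$ of $F^W_\ell$ is

$$
\lambda_\ell A_{\ell k}\,\phi''\Big(u_\ell+\sum_{s\le j<k}A_{\ell j}\delta_j\Big)\quad\text{if }\theta=b, \tag{7}
$$

$$
A_{\ell k}\,\phi'\Big(u_\ell+\sum_{s\le j<k}A_{\ell j}\delta_j\Big)\quad\text{if }\theta=\lambda. \tag{8}
$$

**Lemma 1.** *If $\xi\perp V(W)$, then $\sum_\ell\xi_\ell F_\ell^W\equiv0$. Consequently,*

$$
2\sum_{k\in W}N_k\ \ge\ \dim V(W)\ \ge\ \dim\operatorname{span}\{F^W_1,\dots,F^W_p\}. \tag{9}
$$

*Proof.* Let $z'\in U$ differ from $z$ only in $\delta_W$. Differentiate every value at $z'$ with respect to $\theta$ in the direction $\xi$.

An operand in the phases of $W$ is of one of three kinds.

- It was available before $\delta_s$ was read. Then it does not depend on $\delta_W$, so its gradient at $z'$ equals its gradient at $z$. That gradient lies in $V(W)$, so the directional derivative is zero.
- It is an increment $\delta_j$ with $j\in W$. Its derivative is zero.
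- It was computed in these phases. Its derivative is zero by induction and the chain rule.

Thus $\sum_\ell\xi_\ell F_\ell^W$ vanishes on an open set, and by analyticity it vanishes everywhere. The kernel of the linear map $\xi\mapsto\sum_\ell\xi_\ell F^W_\ell$ therefore contains $V(W)^\perp$, which gives (9). ∎

## Appendix B. Proof of Theorem 1

Take $\theta=b$. Let $E(W)$ be the set of rows with at least two nonzero entries in $W$.

**Lemma 2.** *If $\phi\in\mathcal L_3$, the point $z\in U$ can be chosen so that $e_\ell\in V(W)$ for every window $W$ and every $\ell\in E(W)$.*

*Proof.* Fix all inputs except $b$. By (7), $F^W_\ell$ depends on $b$ only through $b_\ell$, and it is a constant map if $\ell\notin E(W)$.

We choose $b_1,\dots,b_p$ in turn so that, whenever $\ell\in E(W)$, the map $F^W_\ell$ lies outside

$$
S^W_\ell=\operatorname{span}\big(\{\text{constant maps}\}\cup\{F^W_1,\dots,F^W_{\ell-1}\}\big).
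$$

A finite-dimensional space of functions is closed under pointwise limits. Hence, for each $W$, the set of unsuitable values of $b_\ell$ is closed.

Suppose this set contains an interval. Let $j<k$ be two nonzero positions of row $\ell$ in $W$. Restrict component $k$ to the line on which $\delta_j=t/A_{\ell j}$ and the other increments in $W$ vanish. By (7), the functions $t\mapsto\phi''(v+t)$, for $v$ in an open interval, all lie in one finite-dimensional space. Taking difference quotients in $v$ repeatedly shows that this space contains $\phi^{(i)}(v+\cdot)$ for all $i\ge2$. These derivatives are therefore linearly dependent. So $\phi$ is an exponential polynomial, a contradiction.

The unsuitable values thus form a finite union of closed nowhere dense sets, and a suitable $b_\ell$ exists within the box.

Now let $\xi\perp V(W)$, so that $\sum_\ell\xi_\ell F_\ell^W=0$ by Lemma 1. If $\xi_\ell\ne0$ for some $\ell\in E(W)$, the largest such $\ell$ has $F^W_\ell\in S^W_\ell$, contrary to our choice. Hence $\xi_\ell=0$ for all $\ell\in E(W)$, which proves the lemma. ∎

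Call a dyadic window *minimal for row $\ell$* if it contains at least two nonzero entries of that row and neither of its children does. Let $\chi_\ell(W)$ count the minimal windows contained in a dyadic window $W$, and put $\chi_\ell=\chi_\ell([m])$. Then $\chi_\ell(W)\ge1$ exactly when $\ell\in E(W)$. The next lemma adds up the demands of different rows, even when they occur at different time scales.

**Lemma 3.** *If $\phi\in\mathcal L_3$, then $2\sum_kN_k\ge\sum_\ell\chi_\ell$.*

*Proof.* Take $z$ from Lemma 2. We claim that every dyadic window satisfies

$$
\sum_{k\in W}\dim V_k\ \ge\ \dim V(W)+\sum_{\ell\in E(W)}\big(\chi_\ell(W)-1\big). \tag{10}
$$

This is clear for singletons. For a window with children $W',W''$, Lemma 2 gives

$$
\begin{aligned}
\dim V(W')+\dim V(W'')&=\dim V(W)+\dim\big(V(W')\cap V(W'')\big)\\
&\ge\dim V(W)+|E(W')\cap E(W'')|.
\end{aligned}
$$

Add (10) for the two children and use this inequality. A row $\ell\in E(W)$ then contributes as follows.

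- If it lies in both $E(W')$ and $E(W'')$, it contributes $(\chi_\ell(W')-1)+(\chi_\ell(W'')-1)+1=\chi_\ell(W)-1$.
- If it lies in exactly one, that child contains all its minimal windows in $W$, so it contributes $\chi_\ell(W)-1$.
- If it lies in neither, then $W$ itself is minimal, and it contributes $0=\chi_\ell(W)-1$.

This proves (10). Apply it to $W=[m]$, and use $\dim V([m])\ge|E([m])|$ and $\dim V_k\le2N_k$. ∎

*Proof of Theorem 1.* Apply Lemma 3 to $A_\sigma$. Let $d_\ell$ be the number of nonzero entries in row $\ell$.

(a) Exactly $d_\ell-1$ dyadic windows have a nonzero entry of row $\ell$ in both children. Each of them contains a minimal window, and a minimal window lies in at most $\lceil\log m\rceil$ dyadic windows. Thus $d_\ell-1\le\chi_\ell\lceil\log m\rceil$. Summing over the rows and using (6),

$$
\operatorname{nnz}(A)\le2C\lceil\log m\rceil+2C\le4C\lceil\log m\rceil.
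$$

(b) We show that $\mathbb E\chi_\ell\ge(d_\ell-1)/32$. This is immediate if $d_\ell\le8$, since $\chi_\ell\ge1$ whenever $d_\ell\ge2$.

If $d_\ell>8$, choose a power of two $h$ with $4m/d_\ell\le h<8m/d_\ell$. There are $\lfloor m/h\rfloor\ge d_\ell/16$ disjoint dyadic windows of length $h$. The number of nonzero entries of row $\ell$ in one of them is hypergeometric, with mean $\mu\ge4$ and variance at most $\mu$. By Chebyshev's inequality, it is below two with probability at most $\mu/(\mu-1)^2<\frac12$. Every dyadic window with at least two nonzero entries contains a minimal one, so $\mathbb E\chi_\ell\ge d_\ell/32$.

Summing over the rows and using (6) gives $\operatorname{nnz}(A)\le64\,\mathbb EC+p\le66\,\mathbb EC$.

(c) Every dyadic window of length two is minimal for every row, so $\chi_\ell\ge\lfloor m/2\rfloor$. ∎

## Appendix C. Proofs of Theorem 2(b) and Proposition 1

*Proof of Theorem 2(b).* Take $\theta=b$ and any $z\in U$. Write $\phi''(t)=\sum_{\nu\in\Lambda}p_\nu(t)e^{\nu t}$ with nonzero polynomials $p_\nu$. Let $\nu_*\in\Lambda$ have the largest modulus. Since $\phi$ is not a polynomial, $\nu_*\ne0$.

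Fix a window $W$. Among its types with $\alpha\ne0$, select at least $r^*(W)/2$ so that $(k,\alpha)$ and $(k,-\alpha)$ are never both selected. Choose one row of each selected type. We claim that their maps $F_\ell^W$ are linearly independent.

Suppose there is a nontrivial relation, and discard the rows whose coefficient is zero. Let $k$ be the largest last position among the remaining types. By (7), component $k$ of the relation reads

$$
\sum_\alpha\gamma_\alpha\,\phi''\big(u_\alpha+\langle\alpha,\delta_W\rangle\big)\equiv0 .
$$

Here the sum is nonempty, all $\gamma_\alpha$ are nonzero, the $u_\alpha$ are real constants, and the vectors $\alpha$ are nonzero and distinct even up to sign.

The left side is a combination of the exponentials $e^{\langle\nu\alpha,\delta_W\rangle}$ with polynomial coefficients. Choose $\alpha_*$ of largest norm. If $\nu\alpha=\nu_*\alpha_*$, maximality forces $|\nu|=|\nu_*|$ and $\|\alpha\|=\|\alpha_*\|$. Both vectors are real, so $\alpha=\pm\alpha_*$. By our selection $\alpha=\alpha_*$, and then $\nu=\nu_*$.

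The frequency $\nu_*\alpha_*$ therefore occurs exactly once, with a nonzero polynomial coefficient. Exponentials with distinct frequencies are linearly independent over the polynomials, so this is a contradiction.

By (9), $\sum_{k\in W}N_k\ge r^*(W)/4$. Summing over disjoint windows gives the first bound.

For the dyadic windows of one level, this bound and (6) yield $\sum_Wr(W)\le4C+m\le5C$. There are $\lceil\log m\rceil+1$ levels, and $p\le2C$. Hence $R(A)\le(5\lceil\log m\rceil+7)\,C$. ∎

*Proof of Proposition 1.* Take $\theta=\lambda$ and any $z\in U$, and let $c\ne0$ be the leading coefficient of $\phi$. Consider a subset $S=\{j_1<\dots<j_q\}$ of $W$. By (8), the coefficient of $\delta_{j_1}\cdots\delta_{j_{q-1}}$ in component $j_q$ of $F^W_\ell$ is

$$
q!\,c\prod_{j\in S}A_{\ell j}.
$$

Extracting these coefficients, for all $S$, is a linear map. It sends $F_1^W,\dots,F_p^W$ to the rows of a matrix of rank $\rho_q(W)$. Their span thus has dimension at least $\rho_q(W)$. Apply (9) and sum over the windows. ∎
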